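# When do gap-free second-order multiplier rules exist for inequality constrained problems with nonsmooth data?

Claude

*Autonomous unpublished manuscript*

**Abstract** Many generalized derivatives have been proposed in order to close the gap between necessary and sufficient second-order conditions. For finite-dimensional problems with inequality constraints we determine when any derivative can do this. By a derivative we mean any Baire measurable invariant of the germ of a map, with values in a separable metric space. A test of width $k$ applies countably many derivatives, each to $k$ linear combinations of the data taken together. Whenever the first-order conditions are inconclusive, we compute the least width of a gap-free test on $C^{1,\alpha}$ data, $0\le\alpha\le1$, and on Clarke regular locally Lipschitz data. On $C^{1,1}$ data it is the dimension of the linear hull of the Fritz John multipliers. For $m$ active constraints in $\mathbf R^n$, $1\le m<n$, with linearly independent gradients and strict complementarity, it is $1$, $2$ or $m+1$ according as $\alpha>1/2$, $\alpha=1/2$ or $\alpha<1/2$. If the normalized multiplier is not unique and the derivative is continuous in the local $C^{1,1}$ seminorm, then even the derivatives of all Lagrangians leave a gap. We also show that, when each function is differentiated separately, no derivative can in general narrow the gap between the conditions of Dini type.

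**Keywords** Nonsmooth optimization · Second-order conditions for optimality · Isolated local minimizer of order two · Lagrange multipliers · Generalized derivatives · Zero–one law

## 1 Introduction

Consider the nonlinear programming problem

$$\text{Minimize } f_0(x)\ \text{ subject to }\ x\in\mathbf R^n,\quad f_i(x)\le0,\quad i=1,\dots,m. \tag{P}$$

For $C^2$ data the second-order conditions of Fritz John type have no gap: the sufficient condition is the necessary one with a strict inequality [3,17]. A large literature tries to keep this feature for less smooth data. The usual procedure is to define a generalized derivative and to apply it to each $f_i$ or to the Lagrangians. Generalized Hessians [10], approximate Hessians [14], directional derivatives [8,12,13] and second-order subdifferentials [1,16] have been used in this way. Gap-free conditions are known under second-order regularity assumptions, such as parabolic regularity [18]. They are also known when all the data are differentiated together, through a single nonsmooth function [20] or through the vector of all second-order difference quotients [7].

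Our starting point is the paper of Ivanov [13]. The sufficient conditions of [8,12] hold for $C^{1,1}$ data and fail for $C^1$ data, and [13] responds by changing the derivative. Its multiplier rules admit locally Lipschitz, regular, Gâteaux differentiable functions. However, the second-order derivative of every active constraint must exist as a limit, so that only the objective may oscillate. Could a better derivative remove this restriction and close the gap? A counterexample disposes of only one candidate at a time.

In this paper we answer the question for all measurable derivatives with values in a separable metric space. Theorem 1 gives the exact number of linear combinations of the data that must be differentiated together. Theorem 4 treats all Lagrangians at once under an additional continuity assumption. Theorem 5 shows why all functions but one are required to have a second-order derivative in conditions like those of [13].

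The main new results are the lower bounds. Oscillating examples against particular derivatives are well known; see, for instance, [4, Section 3.2]. Borwein and Wang [5] used Baire category to show that the Clarke subdifferential is typically uninformative. Guan and So [9] proved lower bounds of a different kind, for algorithms with a second-order oracle. We know of no earlier lower bound for optimality conditions that is valid for arbitrary derivatives. We borrow from descriptive set theory the use of a zero–one law to exclude invariants [15]. Our upper bounds use the correction argument of Levitin, Milyutin and Osmolovskii [17] together with Hoffman's lemma.

We now fix the terminology. The candidate point is the origin, $f_0(0)=0$, and all constraints are active there. Inactive continuous constraints can be omitted. We write $f=(f_0,\dots,f_m)$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are componentwise, and $g^0(0,d)$ denotes the Clarke derivative [6].

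**Definition 1** The origin is an *isolated local minimizer of order two* [2] if there is $c>0$ such that $f_0(x)\ge c|x|^2$ for all feasible $x$ near $0$. We put

$$\varphi(x)=\max_{0\le i\le m}f_i(x),\qquad \kappa(f)=\liminf_{x\to0}\frac{\varphi(x)}{|x|^2}.$$

For $C^2$ data the classical necessary and sufficient conditions state that $\kappa(f)\ge0$ and $\kappa(f)>0$, respectively. The following fact is standard.

**Lemma 1** *Let $f$ be locally Lipschitz. If $\kappa(f)<0$, then $0$ is not a local minimizer of (P). If $\kappa(f)>0$, then $0$ is an isolated local minimizer of order two. The last implication can be reversed if some $u$ satisfies $f_i^0(0,u)<0$ for $i=1,\dots,m$.*

*Proof* A point with $\varphi(x)<0$ is feasible and better than $0$. At a feasible point with $\varphi(x)>0$ we have $\varphi(x)=f_0(x)$. This gives the first two claims. For the third, scale $u$ so that $f_i^0(0,u)<-1$ for $i\ge1$. Suppose that $\varphi(x_s)\le\varepsilon_s|x_s|^2$, where $0\ne x_s\to0$ and $\varepsilon_s\downarrow0$. Then $y_s=x_s+\varepsilon_s|x_s|^2u$ is feasible for large $s$, $|y_s|/|x_s|\to1$, and $f_0(y_s)\le o(|y_s|^2)$. □

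**Definition 2** Let $p=(p_0,\dots,p_m)$ consist of finite sublinear functions. The class $\mathcal R(p)$ contains the maps $f$ with $f(0)=0$ whose components are locally Lipschitz, Clarke regular at $0$, and satisfy $f_i^0(0,\cdot)=p_i$. When $p(x)=Ax$ is linear, $\mathcal F^\alpha(A)$ denotes the set of $C^{1,\alpha}$ maps in $\mathcal R(p)$. Here $C^{1,0}=C^1$. The cone of *critical directions* and the index set of a critical direction are

$$K=\{d\mid p(d)\le0\},\qquad J(d)=\{i\mid p_i(d)=0\}.$$

We denote by $K_1$ the set of unit vectors in $K$.

Every $f\in\mathcal R(p)$ satisfies $f(x)=p(x)+o(|x|)$. Hence $\kappa(f)=-\infty$ if $\max_ip_i$ takes a negative value, and $\kappa(f)=+\infty$ if $K=\{0\}$. We assume throughout that we are in the remaining case:

$$\max_ip_i\ge0\ \text{ on }\mathbf R^n,\qquad K\ne\{0\}. \tag{1}$$

For $p(x)=Ax$ the first condition says that the set of Fritz John multipliers

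$$\Lambda=\{\lambda\ge0\mid\langle\lambda,\mathbf 1\rangle=1,\ A^T\lambda=0\}$$

is nonempty. Denote the rows of $A$ by $a_i$. Regard $\mathbf R^J$ as a coordinate subspace of $\mathbf R^{m+1}$, and put

$$r=\dim\operatorname{span}\Lambda,\qquad N_J=\{\mu\in\mathbf R^J\mid A^T\mu=0\}.$$

For $d\in K$ and $\lambda\in\Lambda$ we have $Ad\le0$ and $\langle\lambda,Ad\rangle=0$. Therefore $\Lambda\subset N_{J(d)}$.

**Definition 3** Let $\mathcal G$ be a set of continuous maps $\mathbf R^n\to\mathbf R^k$, with the topology of locally uniform convergence. A *derivative* on $\mathcal G$ is a map $D$ from $\mathcal G$ to a separable metric space with two properties:

(D1) $Dg=Dh$ whenever $g=h$ near $0$.

(D2) If $\omega\mapsto g_\omega$ is a continuous map from a Polish space to $\mathcal G$, then $\omega\mapsto Dg_\omega$ is Baire measurable, that is, preimages of open sets have the Baire property.

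No linearity, homogeneity or calculus rule is required. The values may be numbers, matrices, closed subsets of a Euclidean space (with the Fell topology), or semicontinuous functions of the direction.

Every Borel map satisfies (D2). So does a closed-valued $D$ for which $y\in Dg$ means that there exist sequences satisfying some Borel conditions. Indeed, the sets $\{\omega\mid Dg_\omega\cap U\ne\emptyset\}$, with $U$ open, are then analytic, and analytic sets have the Baire property [15, Theorem 21.6]. Thus Definition 3 covers the second subderivative and its upper counterpart. On $C^{1,1}$ functions it covers the second-order Dini derivatives, the generalized Hessian, the graphical derivative of the gradient and the limiting second-order subdifferential. In fact, by Shelah's theorem [19], no map violating (D2) can be proved to exist from the Zermelo–Fraenkel axioms with only dependent choice.

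**Definition 4** A *test of width $k$* on a class of problems is a countable family of pairs $(B_j,D_j)$. Here $B_j:\mathbf R^{m+1}\to\mathbf R^k$ is linear, and $D_j$ is a derivative defined at $B_jf$ for every $f$ in the class. Two problems $f,\tilde f$ are *indistinguishable* if

$$D_j(B_jf)=D_j(B_j\tilde f)\quad\text{for all }j.$$

The test is *gap-free* if no indistinguishable problems satisfy $\kappa(f)>0>\kappa(\tilde f)$. It is *exact* if indistinguishable problems always have the same $\kappa$.

The test may depend on the class, in particular on $A$, and its values may be combined in any way. Derivatives of the separate functions $f_i$ and of countably many Lagrangians form a test of width one.

Being gap-free is a weak requirement. If a test is not gap-free, then by Lemma 1 every sufficient condition for a local minimum stated in terms of its values misses some problem with $\kappa>0$. Likewise, every necessary condition accepts some problem with $\kappa<0$.

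Restrictions such as measurability and countability are unavoidable. The axiom of choice codes germs by real numbers, and the uncountably many questions "is $g=h$ near $0$?" identify the germ of $g$.

For $d\in K_1$ define

$$k_\alpha(d)=\begin{cases} r, & 1/2<\alpha\le1,\\ \min\{|J(d)|,\ r+\dim N_{J(d)}\}, & \alpha=1/2,\\ |J(d)|, & 0\le\alpha<1/2.\end{cases}$$

**Theorem 1** (The least width of a gap-free test) *Suppose that (1) holds.*

(a) *For $0\le\alpha\le1$, the least width of a gap-free test on $\mathcal F^\alpha(A)$ is $\max_{d\in K_1}k_\alpha(d)$.*

(b) *The least width of a gap-free test on $\mathcal R(p)$ is $\max_{d\in K_1}|J(d)|$.*

*In each case there is an exact test of that width.*

In particular, a gap-free test of width one exists on $\mathcal F^\alpha(A)$ in exactly two situations. Either $\alpha>1/2$ and $\Lambda$ is a singleton, or $J(d)$ is a singleton for every $d\in K_1$.

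*Example 1* Let $1\le m<n$, let $a_1,\dots,a_m$ be linearly independent, and let $-a_0$ be their combination with positive coefficients. Then $J(d)=\{0,\dots,m\}$ and $r=\dim N_{J(d)}=1$. The least width is $1$ for $\alpha>1/2$, it is $2$ for $\alpha=1/2$, and it is $m+1$ for $\alpha<1/2$. For $C^1$ data, therefore, multipliers cannot eliminate even one function from a gap-free test.

Next let $n=2$, $a_0=(0,-1)$ and $a_1=\dots=a_m=(0,1)$. The qualification condition of Lemma 1 holds, and $r=m$. So no fixed width suffices for all $C^{1,1}$ problems.

We shall use two known results.

**Hoffman's lemma** [11] *For every matrix $A$ there is a constant $H$ such that*

$$\operatorname{dist}(x,\{z\mid Az\le b\})\le H\max_i\,(Ax-b)_i^+$$

*for all $x$ and all $b$ for which the system $Az\le b$ is solvable.*

**Topological zero–one law** [15, Theorem 8.47] *Let a subset of a countable product of Polish spaces have the Baire property and be invariant under changes of finitely many coordinates. Then it is either meagre or residual.*

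## 2 Conditions without a gap

In this section we construct the exact tests. For $f\in\mathcal F^\alpha(A)$ put

$$L_\lambda=\langle\lambda,f\rangle,\qquad L=\max_{\lambda\in\Lambda}L_\lambda .$$

Then $L\le\varphi$. Since $\nabla L_\lambda(0)=0$, the Lipschitz constant of $L$ on the ball of radius $t$ is $O(t^\alpha)$.

**Lemma 2** *Let $f\in\mathcal F^\alpha(A)$, $0<\alpha\le1$. If $0\ne x_s\to0$ and $\varphi(x_s)^+=o(|x_s|^{2-\alpha})$, then $\kappa(f)\le\liminf_s L(x_s)/|x_s|^2$.*

*Proof* Let $c$ exceed the lower limit, and pass to a subsequence with $L(x_s)\le c|x_s|^2$. By Farkas' lemma the system $f(x_s)+Az\le c|x_s|^2\mathbf 1$ is solvable. By Hoffman's lemma it has a solution $z_s=o(|x_s|^{2-\alpha})$. Then $|x_s+z_s|/|x_s|\to1$ and

$$f(x_s+z_s)=f(x_s)+Az_s+O(|x_s|^\alpha|z_s|)\le(c+o(1))|x_s|^2\mathbf 1.$$

Hence $\kappa(f)\le c$. □

Let $\mathcal J=\{J(d)\mid d\in K_1\}$. For $J\in\mathcal J$ and a positive integer $M$ define the cone

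$$C_{J,M}=\{x\ne0\mid p_i(x)<-|x|/M\ \text{ for all }i\notin J\}.$$

The case $\alpha=1/2$ needs more notation. The space $E_J=\operatorname{span}\{a_i\mid i\in J\}$ has dimension $|J|-\dim N_J$, and the map $A_Jz=(\langle a_i,z\rangle)_{i\in J}$ is injective on it. Choose a countable dense family $\mathcal Z_J$ of subspaces of $E_J$ of dimension $(\dim E_J-r)^+$. For $Z\in\mathcal Z_J$ let $B_{J,Z}$ be the orthogonal projection of $\mathbf R^{m+1}$ onto the orthogonal complement of $A_JZ$ in $\mathbf R^J$. The range of $B_{J,Z}$ contains $\Lambda$, and

$$\operatorname{rank}B_{J,Z}=|J|-\dim Z=\min\{|J|,\ r+\dim N_J\}. \tag{2}$$

We say that $f$ has the property $Q(J,M,Z,\varepsilon,c)$ if, arbitrarily close to $0$, there are points $x\in C_{J,M}$ which satisfy

$$|\langle\nabla L_\lambda(x),z\rangle|\le\varepsilon|x|^{1/2}|z|\quad\text{for all }\lambda\in\Lambda,\ z\in Z \tag{3}$$

and, for some $y\in\mathbf R^{m+1}$,

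$$B_{J,Z}\,y=B_{J,Z}f(x),\qquad |y-Ax|\le M|x|^{3/2},\qquad y\le c|x|^2\mathbf 1. \tag{4}$$

This property depends only on the germ of $B_{J,Z}f$, because $L_\lambda=\langle\lambda,B_{J,Z}f\rangle$.

**Theorem 2** (Exact tests) *Suppose that (1) holds.*

(a) *If $f\in\mathcal R(p)$, then*

$$\kappa(f)=\inf_{J\in\mathcal J,\ M\ge1}\ \ \liminf_{x\to0,\ x\in C_{J,M}}\ \max_{i\in J}\frac{f_i(x)}{|x|^2}.$$

(b) *If $f\in\mathcal F^\alpha(A)$ and $\alpha>1/2$, then*

$$\kappa(f)=\liminf_{x\to0,\ x\in K}\frac{L(x)}{|x|^2}.$$

(c) *If $f\in\mathcal F^{1/2}(A)$, then $\kappa(f)$ is the infimum of the rational numbers $c$ with the following property: there are $J\in\mathcal J$ and $M$ such that, for every rational $\varepsilon>0$, $Q(J,M,Z,\varepsilon,c)$ holds for some $Z\in\mathcal Z_J$.*

*Consequently, there are exact tests of the widths stated in Theorem 1.*

*Proof* For each real $c>\kappa(f)$ there is a sequence with

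$$0\ne x_s\to0,\qquad\varphi(x_s)\le c|x_s|^2,\qquad x_s/|x_s|\to d. \tag{5}$$

Then $d\in K_1$, and $x_s\in C_{J(d),M}$ for some $M$ and all large $s$.

$1^0$) This observation shows that the right-hand side in (a) is at most $\kappa(f)$. On $C_{J,M}$ we have $f_i(x)/|x|^2\to-\infty$ for $i\notin J$, which gives the opposite inequality.

$2^0$) Let $\alpha>1/2$. On $K$ we have $\varphi(x)^+=O(|x|^{1+\alpha})=o(|x|^{2-\alpha})$. By Lemma 2, $\kappa(f)$ does not exceed the lower limit in (b).

Conversely, (5) gives $\max_i\langle a_i,x_s\rangle\le O(|x_s|^{1+\alpha})$. By Hoffman's lemma there are $x_s'\in K$ with $|x_s'-x_s|=O(|x_s|^{1+\alpha})$. Therefore

$$L(x_s')\le\varphi(x_s)+O(|x_s|^{1+2\alpha})\le(c+o(1))|x_s'|^2.$$

$3.1^0$) Let $\alpha=1/2$, and let $c>\kappa(f)$ be rational. Take a sequence (5) and put $J=J(d)$. The matrices $|x_s|^{-1/2}(f'(x_s)-A)$ are bounded, so we may assume that they converge to a matrix $S$. The subspace

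$$\{z\in E_J\mid\langle\lambda,Sz\rangle=0\ \text{ for all }\lambda\in\Lambda\}$$

contains a subspace $Z_0$ of dimension $(\dim E_J-r)^+$. Given $\varepsilon$, choose $Z\in\mathcal Z_J$ sufficiently close to $Z_0$. Then (3) holds at $x_s$ for large $s$. Condition (4) holds with $y=f(x_s)$ and a sufficiently large $M$ independent of $\varepsilon$. Thus $c$ has the property in (c).

$3.2^0$) Conversely, let $c,J,M$ have that property. Fix $\varepsilon$, take the corresponding $Z$, and let $x\to0$ run through points of $C_{J,M}$ satisfying (3) and (4). By (4) there is $z\in Z$ with

$$y_i-f_i(x)=\langle a_i,z\rangle,\qquad i\in J.$$

Since $A_J$ is injective on $E_J$, we have $|z|\le C|x|^{3/2}$, where $C$ does not depend on $Z$ or $\varepsilon$. For $i\in J$,

$$f_i(x+z)=y_i+O(|x|^{1/2}|z|)\le O(|x|^2).$$

For $i\notin J$ we have $f_i(x+z)<0$ when $x$ is small. Moreover, $L_\lambda(x)=\langle\lambda,y\rangle\le c|x|^2$. Hence, uniformly in $\lambda\in\Lambda$,

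$$L_\lambda(x+z)\le c|x|^2+\varepsilon|x|^{1/2}|z|+O(|z|^{3/2})\le(c+C\varepsilon+o(1))|x|^2.$$

Lemma 2, applied to the points $x+z$, gives $\kappa(f)\le c+C\varepsilon$. Letting $\varepsilon\to0$ proves (c).

$4^0$) Each lower limit in (a) depends only on the germ of $(f_i)_{i\in J}$. The one in (b) depends only on the germ of the projection of $f$ onto $\operatorname{span}\Lambda$. These lower limits can be computed over countable dense sets. They are therefore Borel derivatives with values in $[-\infty,+\infty]$.

In (c) we use the truth values of the countably many properties $Q$. Along a continuous family $g_\omega$ of maps of the form $B_{J,Z}f$, conditions (3) and (4) are Borel in $(\omega,x,y)$. So the set of $\omega$ for which $Q$ holds is a countable intersection of analytic sets, and (D2) follows. The width is given by (2). □

## 3 Conditions that must leave a gap

We construct a family of good problems and a family of bad problems which have the same image under every linear map of small rank. The next lemma shows that typical members of two such families are indistinguishable.

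**Lemma 3** *Let $\Omega_l\subset\tilde\Omega_l$, $l\ge l_0$, be nonempty open subsets of $\mathbf R^{m+1}$, with products $\Omega$ and $\tilde\Omega$. Let $\omega=(w_l)\mapsto f_\omega$ be a continuous map from $\tilde\Omega$ to a class on which a test $(B_j,D_j)$ is given. Suppose that for every $j$:*

(i) *$B_j\Omega_l=B_j\tilde\Omega_l$ for all large $l$;*

(ii) *if $B_jw_l=B_jw_l'$ for all large $l$, then $B_jf_\omega=B_jf_{\omega'}$ near $0$.*

*Then there are residual sets $G\subset\Omega$ and $\tilde G\subset\tilde\Omega$ such that $f_\omega$ and $f_{\tilde\omega}$ are indistinguishable for all $\omega\in G$, $\tilde\omega\in\tilde G$.*

*Proof* A countable intersection of residual sets is residual, so it suffices to treat one pair $(B,D)$. Put $h(\omega)=D(Bf_\omega)$. By (D2), $h$ is Baire measurable on each of the Polish spaces $\Omega$ and $\tilde\Omega$. By (ii) and (D1), it is invariant under changes of finitely many coordinates.

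Take a countable base of the space of values. By the zero–one law, the preimage in $\Omega$ of each basic set is meagre or residual. Intersecting the residual preimages with the complements of the meagre ones, we see that $h$ is constant on a dense $G_\delta$ set $G\subset\Omega$. In the same way it is constant on a dense $G_\delta$ set $\tilde G\subset\tilde\Omega$. It remains to compare the two constants.

Let (i) hold for $l\ge l_1$, and put

$$Y=\prod_{l\ge l_1}B\Omega_l,\qquad\pi(\omega)=(Bw_l)_{l\ge l_1}.$$

The space $Y$ is Polish. The map $\pi$ is a continuous open surjection onto $Y$ from both $\Omega$ and $\tilde\Omega$. In particular, preimages of meagre sets are meagre.

The set $\pi(G)$ is analytic and so has the Baire property. If it were not residual, it would be meagre in some nonempty open set $U\subset Y$. Then $G$ would be meagre in $\Omega\cap\pi^{-1}(U)$, which is impossible. Thus $\pi(G)$ is residual, and so is $\pi(\tilde G)$. Hence $\pi(\omega)=\pi(\tilde\omega)$ for some $\omega\in G$ and $\tilde\omega\in\tilde G$. By (ii) and (D1), $h(\omega)=h(\tilde\omega)$. □

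We shall combine Lemma 3 with the following observation. If $W_l$ is a nonempty open subset of the $l$th factor, then the sequences with $w_l\in W_l$ for infinitely many $l$ form a dense $G_\delta$ set.

Fix a smooth function $\chi:\mathbf R^n\to[0,1]$ which equals $1$ on the unit sphere and vanishes outside $\{1/2<|x|<2\}$. For $l\ge1$ put

$$t_l=8^{-l},\qquad\chi_l(x)=\chi(x/t_l),\qquad X_l=\{x\mid t_l/2\le|x|\le2t_l\}.$$

The annuli $X_l$ are disjoint.

**Lemma 4** *Let $0<\alpha\le1$. Suppose that the $C^2$ maps $\psi_l$ vanish outside $\{1/2<|x|<2\}$ and have uniformly bounded $C^2$ norms. Then $g(x)=\sum_lt_l^{1+\alpha}\psi_l(x/t_l)$ is of class $C^{1,\alpha}$, is $C^2$ outside the origin, and satisfies $g(0)=0$, $g'(0)=0$.*

*Proof* For $x\ne0$ we have $|g(x)|\le C|x|^{1+\alpha}$, $|g'(x)|\le C|x|^\alpha$ and $|g''(x)|\le C|x|^{\alpha-1}$. Let $|y|\le|x|$. The Hölder estimate for $g'(x)-g'(y)$ follows from the second bound if $|x-y|\ge|x|/2$, and from the third otherwise. □

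**Theorem 3** (Indistinguishable problems) *Suppose that (1) holds, $0\le\alpha\le1$ and $d\in K_1$. For every test of width less than $k_\alpha(d)$ on $\mathcal F^\alpha(A)$ there are indistinguishable $f,\tilde f\in\mathcal F^\alpha(A)$, of class $C^2$ outside the origin, such that*

$$\max_if_i(x)\ge|x|^2/2\ \text{ for all }x,\qquad\max_i\tilde f_i(t_ld)\le-t_l^2\ \text{ for infinitely many }l. \tag{6}$$

*Proof* A test can be restricted to a smaller class. It is therefore enough to consider $\alpha=1$, $\alpha=1/2$ and $0<\alpha<1/2$. Put $J=J(d)$.

$1^0$) Let $T_l:\mathbf R^{m+1}\to\mathbf R^J\subset\mathbf R^{m+1}$ be a bounded sequence of linear maps, to be chosen below, with $T_l=0$ if $\alpha=1$. For a bounded sequence $\omega=(w_l)_{l\ge l_0}$ in $\mathbf R^{m+1}$ define

$$f_\omega(x)=Ax+|x|^2\mathbf 1+\sum_{l\ge l_0}\chi_l(x)\Big(t_l^{1+\alpha}w_l-t_l^{1/2}\,T_l^TAx-3t_l^2\chi_l(x)\mathbf 1\Big). \tag{7}$$

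By Lemma 4, $f_\omega\in\mathcal F^\alpha(A)$. Its restriction to $X_l$ depends only on $w_l$.

Call a pair $(\lambda,\nu)$ *admissible* for $l$ if

$$\lambda\in\Lambda,\qquad\nu\ge0,\qquad\nu-T_l\lambda\in N_J,\qquad|\nu-T_l\lambda|\le1.$$

Take such a pair and a point $x\in X_l$. Write $t=t_l$, $\theta=\chi_l(x)$ and $\mu=\lambda+t^{1/2}\theta\nu$. Since $A^T\lambda=0$ and $A^T\nu=A^TT_l\lambda$, we have

$$\langle\mu,\ Ax-t^{1/2}\theta\,T_l^TAx\rangle=-t\theta^2\langle T_l\nu,Ax\rangle.$$

Consequently,

$$\langle\mu,\ f_\omega(x)-|x|^2\mathbf 1\rangle\ge t^{1+\alpha}\theta\langle\lambda,w_l\rangle+t^{3/2+\alpha}\theta^2\langle\nu,w_l\rangle-Ct^2\theta^2,$$

where $C>0$ depends only on $A$ and $\sup_l\|T_l\|$. The vector $\mu$ is nonnegative and nonzero, and $\theta\ge\theta^2$. It follows that $\max_i(f_\omega)_i\ge|x|^2$ on $X_l$ whenever some admissible pair satisfies

$$\langle\lambda,w_l\rangle\ge0,\qquad t_l^{\alpha-1}\langle\lambda,w_l\rangle+t_l^{\alpha-1/2}\langle\nu,w_l\rangle\ge C. \tag{8}$$

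$2^0$) We choose $T_l$, a number $M>0$ and a subspace $V$ of dimension $k_\alpha(d)$ with the following property:

$(*)$ Every line through $0$ in $V$ contains a unit vector $\xi$ such that, for all large $l$, the vector $w_l=M\xi$ satisfies (8) with some admissible pair.

$2.1^0$) Let $\alpha=1$. Take $V=\operatorname{span}\Lambda$ and $\nu=0$. By compactness there is $c_0>0$ such that $\max_{\lambda\in\Lambda}|\langle\lambda,\xi\rangle|\ge c_0$ for all unit $\xi\in V$. Then $(*)$ holds with $M=C/c_0$.

$2.2^0$) Let $\alpha=1/2$. Take $T_l=T$, where the matrix of $T:\mathbf R^{m+1}\to\mathbf R^J$ has positive entries and the induced map $\operatorname{span}\Lambda\to\mathbf R^J/N_J$ has maximal rank. Such a map exists, because the first condition defines a nonempty open set and the second a dense set. Put

$$V=N_J+T(\operatorname{span}\Lambda).$$

Then $\dim V=\min\{|J|,\ r+\dim N_J\}$.

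For $\lambda\in\Lambda$ the vector $T\lambda$ is positive on $J$. Hence $(\lambda,T\lambda+\eta)$ is admissible for all small $\eta\in N_J$, and the vectors $\nu$ from admissible pairs span $V$. So there is $c_0>0$ such that every unit $\xi\in V$ satisfies $|\langle\nu,\xi\rangle|\ge c_0$ for some admissible pair. Put $M=C/c_0$.

If $\xi\perp\Lambda$, then (8) holds with this pair after a suitable choice of the sign of $\xi$. Otherwise choose the sign and $\lambda\in\Lambda$ so that $\langle\lambda,\xi\rangle>0$, and take $\nu=T\lambda$. Then (8) holds for large $l$, because $t_l^{-1/2}\to\infty$.

$2.3^0$) Let $0<\alpha<1/2$. Take $V=\mathbf R^J$ and $M=1$. Let $\nu_l\in\mathbf R^J$ have the coordinates $l^{-i}$, $i\in J$, and put $T_l\mu=\langle\mu,\mathbf 1\rangle\nu_l$. Each pair $(\lambda,\nu_l)$ with $\lambda\in\Lambda$ is admissible for $l$.

If $\xi$ is not orthogonal to $\Lambda$, choose its sign and $\lambda$ so that $\langle\lambda,\xi\rangle>0$. Then the term with $t_l^{\alpha-1}$ dominates in (8). Now let $\xi\perp\Lambda$. The number $\langle\nu_l,\xi\rangle$ is the value at $1/l$ of a nonzero polynomial of degree at most $m$. After a choice of sign it is at least $c_\xi l^{-m}$ for large $l$, where $c_\xi>0$. Since $t_l^{\alpha-1/2}$ grows exponentially, (8) holds for large $l$.

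$3^0$) Let $\Omega_l$ be the set of vectors $w$ with $|w|<M+1$ for which the choice $w_l=w$ gives $\max_i(f_\omega)_i>|x|^2/2$ on $X_l$. It is open, because $X_l$ is compact. Put

$$W_l=\{w\mid|w|<t_l^{1-\alpha}/16\},\qquad\tilde\Omega_l=\Omega_l\cup W_l.$$

Adding an element of $W_l$ to $w_l$ changes each component of $f_\omega$ on $X_l$ by at most $t_l^2/16\le|x|^2/4$. Hence, for each $\xi$ as in $(*)$,

$$M\xi+W_l\subset\Omega_l\quad\text{for all large }l. \tag{9}$$

In particular, we can fix $l_0$ so that $\Omega_l\ne\emptyset$ for $l\ge l_0$.

Consider now a test $(B_j,D_j)$ of width less than $\dim V$. The kernel of $B_j$ contains a line of $V$. By (9), $B_jW_l\subset B_j\Omega_l$ for large $l$, which is condition (i) of Lemma 3. Condition (ii) and the continuity of $\omega\mapsto f_\omega$ follow from (7).

Take $\omega\in G$, and take $\tilde\omega\in\tilde G$ with $\tilde w_l\in W_l$ for infinitely many $l$. The problems $f=f_\omega$ and $\tilde f=f_{\tilde\omega}$ are indistinguishable. The first inequality in (6) holds on the annuli $X_l$, $l\ge l_0$, by the definition of $\Omega_l$, and elsewhere by (1). Finally, $Ad\le0$, and $T_l^TAd=0$ because $T_l$ takes its values in $\mathbf R^J$. If $\tilde w_l\in W_l$, then

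$$\tilde f_i(t_ld)\le t_l^2+t_l^2/16-3t_l^2\le-t_l^2$$

for every $i$. □

*Proof of Theorem 1* The upper bounds are given by Theorem 2, and the lower bound in (a) by Theorem 3. It remains to prove the lower bound in (b).

Fix $d\in K_1$. By (1) the origin minimizes the convex function $\max_ip_i$. Hence there are $a_i\in\partial p_i(0)$ and $\lambda\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_ia_i=0$. Since $\langle a_i,d\rangle\le p_i(d)\le0$, we have $\langle a_i,d\rangle=p_i(d)=0$ whenever $\lambda_i>0$. For the other indices we may choose $a_i\in\partial p_i(0)$ with $\langle a_i,d\rangle=p_i(d)$.

Let $A$ have the rows $a_i$. It satisfies (1), and $d$ is critical for it with the same set $J(d)$. The map $e(x)=p(x)-Ax$ has convex nonnegative components and vanishes on the ray through $d$. Also $f+e\in\mathcal R(p)$ for every $f\in\mathcal F^0(A)$.

Let $(B_j,D_j)$ be a test on $\mathcal R(p)$ of width less than $|J(d)|$. Apply Theorem 3 on $\mathcal F^0(A)$ with the derivatives $g\mapsto D_j(g+B_je)$. The resulting problems $f+e$ and $\tilde f+e$ are indistinguishable and still satisfy (6). □

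A multiplier rule often has the form "for each critical direction there exists $\lambda\in\Lambda$ such that …". It then refers to uncountably many Lagrangians. Such rules are covered by a mild continuity assumption.

**Definition 5** For a $C^{1,1}$ map $g$ put

$$[g]=|g(0)|+|g'(0)|+\limsup_{x,y\to0,\ x\ne y}\frac{|g'(x)-g'(y)|}{|x-y|}.$$

A derivative $D$ on the $C^{1,1}$ maps is *stable* if $[g_s-g]\to0$ implies $Dg_s\to Dg$.

The second-order Dini derivatives, the generalized Hessian, the graphical derivative of the gradient and the limiting second-order subdifferential are stable. Indeed, by their sum inequalities or inclusions, adding $h$ to $g$ changes them by $O([h])$ on unit directions. Countably many stable derivatives can be combined into one by taking the product of their value spaces.

**Theorem 4** (All Lagrangians at once) *Suppose that (1) holds and $k<r$. Let $D$ be a stable derivative on the $C^{1,1}$ maps $\mathbf R^n\to\mathbf R^k$. Then there are $f,\tilde f\in\mathcal F^1(A)$ with $\kappa(f)>0>\kappa(\tilde f)$ such that*

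$$D\big(\Phi(\cdot,f(\cdot))\big)=D\big(\Phi(\cdot,\tilde f(\cdot))\big)$$

*for every $C^2$ map $\Phi:\mathbf R^n\times\mathbf R^{m+1}\to\mathbf R^k$.*

*Proof* Let $q$ run through the polynomial maps $\mathbf R^n\to\mathbf R^k$ of degree at most two with rational coefficients, and let $B$ run through the rational $k\times(m+1)$ matrices. The pairs $(B,\ g\mapsto D(q+g))$ form a test of width $k$. Theorem 3 gives $f,\tilde f\in\mathcal F^1(A)$ satisfying (6) and

$$D(q+Bf)=D(q+B\tilde f). \tag{10}$$

By stability, (10) also holds for real coefficients.

Given $\Phi$, put $B=\Phi_y(0,0)$ and $\Psi(x,y)=\Phi(x,y)-By$. Let $q$ be the Taylor polynomial of degree two of $\Psi(x,Ax)$ at $0$. For $x\ne0$, the only term containing $f''$ in the second derivative of $\Psi(x,f(x))$ is $\Psi_y(x,f(x))f''(x)$. It tends to zero as $x\to0$, because $f''$ is bounded near $0$ and $\Psi_y(0,0)=0$. The sum of the other terms tends to $q''$. The value and the first derivative at $0$ also agree with those of $q$. Hence

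$$[\Phi(\cdot,f(\cdot))-q-Bf]=0,$$

and stability gives $D(\Phi(\cdot,f(\cdot)))=D(q+Bf)$. The same holds for $\tilde f$, with the same $q$ and $B$. Now apply (10). □

For $k=1$ the theorem applies whenever $\Lambda$ is not a singleton. The origin is then an isolated local minimizer of order two of one problem and is not a local minimizer of the other. Yet $D$ takes the same value on each Lagrangian of the two problems, and also on each $C^2$ penalty function or nonlinear Lagrangian.

## 4 Conditions in terms of separate derivatives

We now measure the gap that remains when each $f_i$ is differentiated by itself, as in [8,12,13]. For $f\in\mathcal F^1(A)$ put

$$\Delta_tf(d)=2t^{-2}\big(f(td)-tAd\big).$$

Let $\underline f_i''(d)$ and $\overline f_i''(d)$ be the lower and upper limits of $\Delta_tf_i(d)$ as $t\to+0$. Define

$$\sigma_-=\min_{d\in K_1}\ \max_{\lambda\in\Lambda}\ \sum_i\lambda_i\underline f_i''(d),$$

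$$\sigma_+=\min_{d\in K_1}\ \min_{0\le j\le m}\ \max_{\lambda\in\Lambda}\Big(\lambda_j\underline f_j''(d)+\sum_{i\ne j}\lambda_i\overline f_i''(d)\Big).$$

Part (a) below is elementary. It says that $\sigma_->0$ is a sufficient condition and $\sigma_+\ge0$ is a necessary one. Part (b) says that both of its bounds are attained by problems on which any additional derivatives agree.

**Theorem 5** (The exact gap for separate derivatives) *Suppose that (1) holds.*

(a) *Every $f\in\mathcal F^1(A)$ satisfies $\sigma_-\le2\kappa(f)\le\sigma_+$.*

(b) *Let the functions $\underline q_i\le\overline q_i$, $i=0,\dots,m$, be positively homogeneous of degree two and $C^2$ outside the origin. Let $D_0,\dots,D_m$ be arbitrary derivatives on the $C^{1,1}$ functions. Then there are $f,\tilde f\in\mathcal F^1(A)$, both having the lower derivatives $\underline q_i$ and the upper derivatives $\overline q_i$, such that*

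$$D_if_i=D_i\tilde f_i\ \text{ for all }i,\qquad2\kappa(f)=\sigma_+,\qquad2\kappa(\tilde f)=\sigma_-.$$

*Proof* $1^0$) The function $P(y)=\max_{\lambda\in\Lambda}\langle\lambda,y\rangle$ is Lipschitz and nondecreasing in each coordinate. By Theorem 2(b),

$$2\kappa(f)=\liminf_{t\to+0}\ \min_{d\in K_1}P(\Delta_tf(d)). \tag{11}$$

For small $t$ the maps $\Delta_tf$ are uniformly bounded and uniformly Lipschitz on the unit ball. Hence $2\kappa(f)=P(y)$ for some $d\in K_1$ and some cluster point $y$ of $\Delta_tf(d)$. Since $y_i\ge\underline f_i''(d)$, we obtain $2\kappa(f)\ge\sigma_-$.

Next fix $d\in K_1$ and $j$. There is a cluster point $y$ of $\Delta_tf(d)$ with $y_j=\underline f_j''(d)$. It satisfies $y_i\le\overline f_i''(d)$ for all $i$, and $2\kappa(f)\le P(y)$ by (11). This gives $2\kappa(f)\le\sigma_+$.

$2^0$) For $w_l\in\tilde\Omega_l=(0,1)^{m+1}$, $l\ge1$, put $\theta_i=\sum_lw_{l,i}\chi_l$ and

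$$(f_\omega)_i(x)=\langle a_i,x\rangle+\tfrac12\big(1-\theta_i(x)\big)\overline q_i(x)+\tfrac12\theta_i(x)\underline q_i(x).$$

By Lemma 4, $f_\omega\in\mathcal F^1(A)$. We have

$$\Delta_t(f_\omega)_i(d)=\big(1-\theta_i(td)\big)\overline q_i(d)+\theta_i(td)\,\underline q_i(d). \tag{12}$$

Let $\Omega_l$ be the open set of those $w\in\tilde\Omega_l$ in which at most one coordinate is greater than or equal to $1/l$. Both $\Omega_l$ and $\tilde\Omega_l$ project onto $(0,1)$ in every coordinate. So Lemma 3 applies to the coordinate projections and the derivatives $D_i$.

Choose $\omega\in G$ with $\limsup_lw_{l,i}=1$ for every $i$. Choose $\tilde\omega\in\tilde G$ having $\mathbf 1$ as a cluster point. Both requirements define residual sets. Put $f=f_\omega$ and $\tilde f=f_{\tilde\omega}$.

For unit $d$ we have $\theta_i(2t_ld)=0$ and $\theta_i(t_ld)=w_{l,i}$. By (12), both problems have the prescribed lower and upper derivatives. For $f$, at most one of the numbers $\theta_i(x)$ reaches $1/l$ on $X_l$, and all of them vanish outside the annuli. Thus (11) and (12) give $2\kappa(f)\ge\sigma_+$. For $\tilde f$, a subsequence with $\tilde w_l\to\mathbf 1$ gives $2\kappa(\tilde f)\le\sigma_-$. Part (a) turns both inequalities into equalities. □

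If $\underline f_i''=\overline f_i''$ for all indices but one, then $\sigma_-=\sigma_+$ and there is no gap. This is the pattern of the hypotheses in [13].

A second exceptional index is already too much. Suppose that $\Lambda=\{\lambda\}$ with $\lambda_0,\lambda_1>0$. Take

$$\underline q_i(d)=-|d|^2/\lambda_i,\qquad\overline q_i(d)=2|d|^2/\lambda_i,\qquad i=0,1,$$

and $\underline q_i=\overline q_i=0$ for $i\ge2$. Then $\sigma_-=-2$ and $\sigma_+=1$. By Theorem 5(b), no derivatives of the separate functions decide whether the origin is a local minimizer.

The last example shows that convexity does not remove the obstruction to a calculus of separate derivatives.

*Example 2* Let $D$ be any derivative on the convex $C^{1,1}$ functions of one variable, and put $\tau_l=1/l!$. For $w_l\in\tilde\Omega_l=(0,1)^2$ define $g_0,g_1$ by $g_i(0)=g_i'(0)=0$ and

$$g_i''(x)=w_{l,i}\ \text{ for }\tau_{l+1}<|x|<\tau_l,\qquad g_i''(x)=1\ \text{ for }|x|>1.$$

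The set $\Omega_l=\{w\in(0,1)^2\mid w_0+w_1>1\}$ has the same coordinate projections as $\tilde\Omega_l$. Lemma 3 gives two pairs of convex functions with $Dg_i=D\tilde g_i$, $i=0,1$, for which $g_0+g_1$ is strongly convex. We may also require that $\tilde w_{l,0},\tilde w_{l,1}<1/l$ for infinitely many $l$. For these $l$ we have $\tilde g_i'\le\tau_{l+1}+\tau_l/l$ on $[0,\tau_l]$, and so $\tilde g_i(\tau_l)\le2\tau_l^2/l$. Hence $\tilde g_0+\tilde g_1$ does not have quadratic growth at its minimizer $0$.

Thus no derivative in the sense of Definition 3 which detects quadratic growth of convex $C^{1,1}$ functions can have an exact sum rule. This is so even in the weak sense that $Dg_0$ and $Dg_1$ determine $D(g_0+g_1)$.
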